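# When to stop simulated annealing: a hysteresis test and landscape-by-landscape lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when simulated annealing on a finite state space, with a lazy reversible proposal, may be stopped. The only prior knowledge is a lower bound $\lambda$ on the rate at which the Metropolis chain at the final temperature reaches the near-optimal states. We show that a test for hysteresis is a valid stopping rule. For error probability $\varepsilon$ it evaluates $O(t_U+\lambda^{-1}\log(1/\varepsilon))$ states on average, where $t_U$ is the unknown time beyond which cooling on the given landscape is nearly reversible. Conversely, on every landscape with spectral gap at least $120\lambda$, every valid algorithm evaluates at least a constant times the median number of states that the stationary Metropolis chain inspects in $1/(120\lambda)$ steps. Parallel results hold for sampling the Gibbs measure, given a sufficiently conservative bound on the gap. The rule extends to energies observed with noise of bounded variance.

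*MSC:* 60J10; 65C05; 68Q17

*Keywords:* Simulated annealing; Stopping rule; Spectral gap; Capacity; Instance optimality

## 1. Introduction

Simulated annealing (see Kirkpatrick et al., 1983) is used in optimization, statistics and learning, often for an energy $U(x)=Eg(x,\xi)$ that is known only through samples. In the clustering example of Gong et al. (2001), a state is a list of thousands of pixel patterns. Only a negligible part of such a state space can be inspected, and at some point the user has to declare the search finished.

The convergence theory is well developed. We refer to Hajek (1988) and Holley and Stroock (1988) for exact energies, and to Gong et al. (2001) and Bouttier and Gavra (2019) for random ones. Finite-time guarantees in continuous spaces are given by Lecchini-Visintini et al. (2007) and Kontoyiannis and Meyn (2026). Such results prescribe a running time in advance. Gong et al. left open the problem of deciding from the run itself that the required set has been reached.

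The known general answers are costly or need extra input. Asmussen et al. (1992) showed that equilibrium cannot be detected without prior information. The methods of Lovász and Winkler (1995) and Hsu et al. (2019) wait until every state has been seen. Vinci and Lidar (2016) decide when further independent runs no longer pay, which does not certify the result. Closest to our rule is the method of Grosse et al. (2016). It compares cooling with reheating, but the reheating must start from an exact sample of the target.

On the negative side, Bhatnagar et al. (2011) proved that diagnosing convergence is computationally hard. Query lower bounds for related problems appear in Mathé and Novak (2007) and Chierichetti and Haddadan (2018). These are worst-case results, so they leave open whether a clever rule can stop early on an easy landscape.

We construct a stopping rule that needs no exact sample and only one eigenvalue bound, at the final temperature. We then prove lower bounds that hold on each individual landscape whose gap exceeds that bound by a fixed factor. They apply to all algorithms, even one designed for that landscape, as in the instance optimality of Fagin et al. (2003). Both the upper and the lower bounds are expressed through the number of distinct states that the Metropolis chain inspects.

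Let $\mathbf X$ have $N\ge2$ points, and let $\mu_0$ be a positive probability measure on it. Let $q_0$ be an irreducible, $\mu_0$-reversible transition matrix with $q_0(x,x)\ge1/2$, and let $q_*$ be its smallest positive off-diagonal entry. For $U:\mathbf X\to\mathbb R$ and $b\ge0$, the Gibbs measure and the Metropolis matrix are

$$\mu_b=\mu_0e^{-bU}/Z_b,\qquad P_b(x,y)=q_0(x,y)e^{-b(U(y)-U(x))^+}\quad(y\ne x).$$

Each $P_b$ is non-negative definite on $L^2(\mu_b)$. Fix the final inverse temperature $\beta>0$ and write $\mu=\mu_\beta$, $P=P_\beta$ and $R=\max U-\min U$. Set

$$c(x,y)=\min\{\mu(x)q_0(x,y),\,\mu(y)q_0(y,x)\},\qquad \mathcal E(f)=\sum_{\{x,y\}}c(x,y)(f(x)-f(y))^2. \tag{1.1}$$

The spectral gap and the Dirichlet eigenvalue outside a set $G$ are

$$\gamma(U)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\mu f},\qquad \lambda_G(U)=\inf_{f=0\text{ on }G}\frac{\mathcal E(f)}{\mu(f^2)},$$

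with $\lambda_{\mathbf X}=\infty$. For a fixed $\delta>0$, the required set is $G(U)=\{U\le\min U+\delta\}$.

An *algorithm* asks for the energy at states of its choice, adaptively and at random, and then returns a state. Let $J$ consist of the states asked about and the state returned. The *cost* on $U$ is $E_U|J|$. Fix $0<\lambda\le1$ and $0<\varepsilon\le1/2$.

- A *valid minimizer* returns a point of $G(V)$ with probability at least $1-\varepsilon$, for every energy $V$ with $\lambda_{G(V)}(V)\ge\lambda$.
- A *valid sampler* stops almost surely and returns a state whose law is within $\varepsilon$ in total variation of the Gibbs measure of $V$ at $\beta$, for every $V$ with $\gamma(V)\ge\lambda$.

By Cauchy–Schwarz, $\lambda_G\ge\gamma\,\mu(G)$. Thus a gap estimate and the concentration of the Gibbs measure, the two usual ingredients of a convergence proof, supply a suitable $\lambda$. The standard running time deduced from $\lambda$, starting from $\mu_0$, is of order

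$$\lambda^{-1}(\beta R+\log(1/\varepsilon)). \tag{1.2}$$

Here a bound $\lambda^{-1}$ that is usually very conservative is multiplied by $\beta R$, which usually grows with the dimension.

We now define the rule. A Metropolis run is said to *inspect* its initial state and every state proposed to it. A *trial of size* $t$ has four steps.

1. **Cool.** Draw $Y_0$ from $\mu_0$. For $k=1,\dots,t$, draw $Y_k$ from $P_{k\beta/t}(Y_{k-1},\cdot)$. Put $\omega=(Y_0,\dots,Y_t)$.
2. **Hold.** From $Y_t$, run $P$ for $n(t)=t+m(t)$ steps, where
$$m(t)=\Big\lceil\lambda^{-1}\log^+\frac{30}{\varepsilon\lambda t}\Big\rceil .$$
Abandon the trial as soon as the hold has inspected more than $2t$ distinct states.
3. **Reheat.** Let $Y'_t$ be the last state of the hold. For $k=t,\dots,1$, draw $Y'_{k-1}$ from $P_{k\beta/t}(Y'_k,\cdot)$. Put $\omega'=(Y'_0,\dots,Y'_t)$.
4. **Test.** The trial *succeeds* if
$$W(\omega')\ge W(\omega),\qquad\text{where }W(\omega)=\frac\beta t\sum_{k=0}^{t-1}U(Y_k). \tag{1.3}$$

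Perform independent trials of sizes $t_1=1$, $t_{k+1}=\lceil9t_k/8\rceil$, and stop at the first success. In words, we stop when the mean energy on the way back is at least the mean energy on the way down.

**Rule M** returns the lowest state inspected during the successful hold. **Rule S** makes $2n(t)$ fresh steps of $P$ from the state $Y_t$ of the successful trial and returns the result.

Let $F_t$ be the law of the cooling path, and let $H_t$ be the law of the reheating path when $Y_t'$ has law $\mu$. The following identity is due to Jarzynski (1997) and Crooks (1998); see also Neal (2001).

**Proposition 1.1.** *For every path $\omega$, we have $H_t(\omega)=\ell(\omega)F_t(\omega)$, where $\ell=e^{-W}/Z_\beta$.*

Indeed, detailed balance gives $H_t/F_t=\prod_{k=1}^t(\mu_{k\beta/t}/\mu_{(k-1)\beta/t})(Y_{k-1})$.

Let $t_U$ be the least positive integer such that $\|F_t-H_t\|_{TV}\le1/8$ for all $t\ge t_U$. It does not depend on $\lambda$ or $\varepsilon$, and the rule does not need to know it. Let $\gamma_*$ be the smallest true spectral gap of $P_b$ for $0\le b\le\beta$.

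**Lemma 1.2.** $t_U\le128(1+\beta R)^2/\gamma_*$.

**Proof.** Put $d=\beta R/t$ and suppose that $d\le\gamma_*$. Write $\nu_k=\mu_{k\beta/t}$, let $\alpha_k$ be the law of $Y_k$, and set $\chi_k=\|\alpha_k/\nu_k-1\|_{L^2(\nu_k)}$. Since $e^{-d}\le\nu_{k-1}/\nu_k\le e^d$ and $\gamma_*\le 1$,

$$\chi_k\le(1-\gamma_*)(e^{d/2}\chi_{k-1}+e^d-1)\le(1-\gamma_*/3)\chi_{k-1}+2d .$$

As $\chi_0=0$, we get $\chi_k\le6d/\gamma_*$. Hoeffding's lemma gives

$$\log\frac{Z_{(k+1)\beta/t}}{Z_{k\beta/t}}\le-\frac\beta t\nu_k(U)+\frac{d^2}8 .$$

Also $\alpha_k(U)-\nu_k(U)\le R\chi_k/2$. The relative entropy of $F_t$ with respect to $H_t$ is therefore

$$E W+\log Z_\beta\le t\Big(\frac{3d^2}{\gamma_*}+\frac{d^2}8\Big)\le\frac{4(\beta R)^2}{t\gamma_*}.$$

Pinsker's inequality completes the proof. $\square$

Let $I_n$ be the set of states inspected in $n$ steps by the chain $P$ started from $\mu$. The mean and the median of its size are

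$$r(n)=E|I_n|,\qquad \rho(n)=\min\{k:\mathbf P(|I_n|\le k)\ge1/2\}.$$

Put $\sigma=\max_z(\mu q_0)(z)$. Let $b_U$ be the least integer with $P^{b_U}(x,\cdot)\le2\mu$ for all $x$, so that $b_U\le\lceil\gamma(U)^{-1}\log(1/\min\mu)\rceil$. Finally, let

$$n^-=\Big\lfloor\frac1{120\lambda}\Big\rfloor,\qquad n^0=\Big\lceil\frac1\lambda\Big\rceil,\qquad n^+=\Big\lceil\frac1\lambda\log\frac{30}{\varepsilon\lambda}\Big\rceil .$$

Throughout, $C$ denotes an absolute constant.

**Main Theorem.**

(a) *Rule M is a valid minimizer. On every $U$, its cost is at most*

$$C\Big(t_U+\min\Big\{\rho(n^+),\ \frac1\lambda\log\frac{30}\varepsilon\Big\}\Big).$$

(b) *Let $U$ be any energy with $\gamma(U)\ge120\lambda$. Every valid minimizer has cost at least $\rho(n^-)/40$ on $U$. If $\rho(n^-)\ge2$, its cost on $U$ is also at least*

$$\frac{\rho(n^-)}2\min\Big\{\log_4\frac1{40\varepsilon},\ \frac1{8(n^-+2)\sigma}\Big\}. \tag{1.4}$$

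(c) *Rule S is a valid sampler. On every $U$, its cost is at most*

$$C\Big(t_U+b_U+r(n^0)\log\frac{30}{\varepsilon\lambda}\Big).$$

(d) *Suppose $\lambda\le q_*/10$, and let $U$ be any energy with $\gamma(U)\ge2\lambda$. Every valid sampler satisfies*

$$\mathbf P_U(J\cap B\ne\emptyset)\ \ge\ \tfrac1{44}\,\mathbf P(I_{n^0}\cap B\neq\emptyset)-\varepsilon\qquad\text{for every }B\subset\mathbf X. \tag{1.5}$$

*Its cost on $U$ is at least $r(n^0)/88-2\varepsilon/\lambda$.*

**Remark 1.1.** In (a), the factor $\beta R$ of (1.2) no longer multiplies $\lambda^{-1}$. The true difficulty of the landscape and the conservative bound enter additively. Corollary 2.6 gives a large family of landscapes on each of which the order $\lambda^{-1}\log(1/\varepsilon)$ is exact.

**Remark 1.2.** By (1.5), a valid sampler has to look wherever the Metropolis chain looks, with comparable probability. Under the hypotheses of (d), and for $\varepsilon\le\lambda/400$, the cost of Rule S is at most $C(t_U+b_U)$ plus $C\log(1/\varepsilon)$ times the cost of *any* valid sampler on the same landscape. The comparison covers non-reversible chains, tempering, population methods and all convergence diagnostics.

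**Remark 1.3.** The lower bounds concern algorithms whose only prior knowledge of the energy is the eigenvalue bound. For fixed $U$, we have $\rho(n^-)=N$ once $\lambda$ is small enough. So without any such bound, a fixed fraction of all states must be evaluated, on every landscape.

**Remark 1.4.** Random energies are treated in Corollary 2.5. Exact observations are a special case of noisy ones, so the lower bounds apply to that model too. Unlike the chain of Gong et al. (2001), our procedure reheats and restarts.

## 2. Proof of the Main Theorem

The upper bounds rest on the observation that a round trip in temperature is controlled by a quadratic form of $P$, evaluated at a function of norm at most one. Round trips were used as Markov moves by Neal (1996). For the lower bounds, we hide a change of the landscape on a set that the algorithm is unlikely to examine, while preserving the eigenvalue bound.

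**Lemma 2.1.** *Consider one trial of size $t$, and put $n=n(t)$. For every $G\subset\mathbf X$ and $s>0$,*

$$\mathbf P(\text{success, and the hold never visits }G)\le e^{-n\lambda_G(U)}, \tag{2.1}$$

$$\mathbf P(\text{success, and }\ell(\omega)\le s)\le s+e^{-n\gamma(U)}. \tag{2.2}$$

**Proof.** Abandonment only removes successes, so we ignore it. Let $H_t(\cdot\mid x)$ be the law of the reheating path from $x$. For $0<s\le\infty$, define

$$\psi_s(x)=\sum_\omega H_t(\omega\mid x)\,\ell(\omega)^{-1/2}\,1_{\{\ell(\omega)\le s\}} .$$

Jensen's inequality and Proposition 1.1 give

$$\mu(\psi_s^2)\le H_t(1/\ell)=1,\qquad \mu(\psi_s)=F_t(\ell^{1/2}1_{\{\ell\le s\}})\le\sqrt s .$$

Success implies $\ell(\omega')\le\ell(\omega)$, and

$$1_{\{\ell(\omega')\le\ell(\omega)\le s\}}\le\ell(\omega)^{1/2}1_{\{\ell(\omega)\le s\}}\;\ell(\omega')^{-1/2}1_{\{\ell(\omega')\le s\}}. \tag{2.3}$$

If $\omega$ ends at $x$, then $F_t(\omega)\ell(\omega)^{1/2}=\mu(x)H_t(\omega\mid x)\ell(\omega)^{-1/2}$. Hence the right side of (2.3) has expectation

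$$\langle\psi_s,P^n\psi_s\rangle_\mu\le\mu(\psi_s)^2+(1-\gamma(U))^n\mu(\psi_s^2).$$

This proves (2.2).

For (2.1) we may assume $G\ne\mathbf X$. Take $s=\infty$ and restrict the expectation to holds that avoid $G$. This replaces $P$ by $1_{G^c}P1_{G^c}$, which is non-negative definite and has norm $1-\lambda_G(U)$. $\square$

**Lemma 2.2.** *For every integer $s\ge1$, the expected sum of the sizes of the trials performed is at most $C(t_U+s+\rho(m(s)))$.*

**Proof.** Let $t^*=\max\{t_U,s,\rho(m(s))\}$, and consider a trial of size $t\ge t^*$.

Suppose first that $\omega$ is drawn from $H_t$ instead of $F_t$, and run the hold to its end. The hold is then stationary. Its inspected set consists of the visited states and the rejected proposals. By detailed balance, reversing the hold preserves its law and this set, and exchanges its endpoints. Therefore $(\omega,\omega',I_{n(t)})$ and $(\omega',\omega,I_{n(t)})$ have the same law. The probability of success is thus at least

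$$\tfrac12\mathbf P(|I_{n(t)}|\le2t)\ge\tfrac12\mathbf P(|I_{m(t)}|\le t)\ge\tfrac14,$$

because $m(t)\le m(s)$. Returning from $H_t$ to $F_t$ loses at most $1/8$. So every trial of size at least $t^*$ succeeds with probability at least $1/8$.

Let $k$ be the first index with $t_k\ge t^*$. Then $t_k\le2t^*$, $\sum_{i\le k}t_i\le9t_k$ and $t_{k+j}\le(9/8)^j(t_k+8)$. Trial $k+j$ is performed with probability at most $(7/8)^j$. Since $\frac98\cdot\frac78<1$, the lemma follows. $\square$

For $T\ge0$, let $\zeta$ be independent of the chain, with $\mathbf P(\zeta\ge j)=(T/(1+T))^j$ for $j\ge1$, so that $E\zeta=T$. Put

$$p_n(B)=\mathbf P(I_n\cap B\ne\emptyset),\qquad \pi_T(B)=\mathbf P(I_\zeta\cap B\ne\emptyset).$$

For integers $n\ge0$ and real $T\ge1$,

$$e^{-1}p_n(B)\le\pi_n(B)\le2p_n(B),\qquad \pi_T(B)\ge\tfrac14p_{\lceil T\rceil}(B). \tag{2.4}$$

The lower bounds come from the tail of $\zeta$. For the upper bound with $n\ge1$, cover $[0,\zeta]$ by at most $1+\zeta/n$ intervals of length $n$ and use stationarity.

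Given $B\ne\emptyset$, define symmetric weights $\tilde c$ as follows. They equal $c$ on pairs outside $B$ and vanish on pairs inside $B$. For $x\notin B$ and $z\in B$, put $\tilde c(x,z)=\mu(x)q_0(x,z)$. Let $\tilde{\mathcal E}$ be the corresponding Dirichlet form. The next lemma applies the Dirichlet principle and the ground-state form of Hardy's inequality (see Fitzsimmons, 2000) to these weights.

**Lemma 2.3.** *We have*

$$\pi_T(B)=\min\{\mu(g^2)+T\tilde{\mathcal E}(g):\ g=1\text{ on }B\}. \tag{2.5}$$

*If $T>0$, there are numbers $0\le j(x,z)\le T\mu(x)q_0(x,z)$, indexed by $x\notin B$ and $z\in B$, such that for every $f$,*

$$\mu(B)+\sum_{x,z}j(x,z)=\pi_T(B),\qquad\sum_{x,z}j(x,z)f(x)^2\le\mu(f^2)+T\mathcal E(f). \tag{2.6}$$

**Proof.** Let $\phi(x)$ be the probability that the chain started at $x$ inspects a point of $B$ within $\zeta$ steps. Then $\phi=1$ on $B$ and $\mu(\phi)=\pi_T(B)$. Conditioning on the first step gives

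$$\mu(x)\phi(x)+T\sum_y\tilde c(x,y)(\phi(x)-\phi(y))=0,\qquad x\notin B. \tag{2.7}$$

Thus, for the quadratic form in (2.5), $\phi$ is orthogonal to every function vanishing on $B$. So it is the minimizer. Since $1-\phi$ vanishes on $B$, the minimum equals the pairing of $\phi$ with $1$, which is $\mu(\phi)$.

Now let $T>0$, so that $\phi>0$ by irreducibility. Put $j(x,z)=T\mu(x)q_0(x,z)(1-\phi(x))$. Equation (2.7) becomes

$$\sum_{z\in B}j(x,z)=\mu(x)\phi(x)+T\sum_{y\notin B}c(x,y)(\phi(x)-\phi(y)).$$

Summing over $x\notin B$ proves the identity in (2.6). For the inequality, multiply by $f(x)^2/\phi(x)$ before summing. Use $\phi\le1$ on the left side, and on the right side use

$$(\phi(x)-\phi(y))\Big(\frac{f(x)^2}{\phi(x)}-\frac{f(y)^2}{\phi(y)}\Big)\le(f(x)-f(y))^2.\qquad\square$$

**Proposition 2.4.** *Let $B\neq\emptyset$.*

(i) *If $\gamma(U)\ge120\lambda$ and $p_{n^-}(B)\ge1/20$, there is an energy $V$, equal to $U$ outside $B$, with $G(V)=B$ and $\lambda_B(V)\ge\lambda$.*

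(ii) *If $\gamma(U)\ge2\lambda$ and $\lambda\le q_*/10$, there is an energy $V$, equal to $U$ outside $B$, with $\gamma(V)\ge\lambda$, whose Gibbs measure gives $B$ mass at least $p_{n^0}(B)/44$.*

**Proof.** Rayleigh quotients do not depend on normalization. We therefore describe $V$ by the weights $\mu'=\mu_0e^{-\beta V}/Z_\beta$, keeping the constant $Z_\beta$ of $U$. Define $c'$ and $\mathcal E'$ from $\mu'$ by (1.1).

(i) Put $V=\min U-\delta-1$ on $B$. Then $G(V)=B$, and every proposal into $B$ is accepted. Let $f$ vanish on $B$. Then

$$\mu'(f^2)=\mu(f^2),\qquad\mathcal E'(f)=\tilde{\mathcal E}(f)\ge\mathcal E(f).$$

Take $T=n^-$, so that $\pi_T(B)\ge1/55$ by (2.4). If $\mu(f)\ne0$, insert $g=1-f/\mu(f)$ in (2.5). This gives

$$\mu(f)^2\le55\big(\operatorname{Var}_\mu f+T\mathcal E'(f)\big),$$

which is also true when $\mu(f)=0$. Consequently

$$\mu'(f^2)\le\Big(\frac{56}{\gamma(U)}+55T\Big)\mathcal E'(f)\le\frac1\lambda\mathcal E'(f).$$

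(ii) Take $T=1/\lambda$, and let $j$ be as in Lemma 2.3. Define $V$ on $B$ by

$$\mu'(z)=\mu(z)+\frac1{10}\sum_{x\notin B}j(x,z).$$

By (2.6), $\mu'(B)\ge\pi_T(B)/10$ and $\mu'(\mathbf X)\le11/10$. So the Gibbs mass of $B$ is at least $\pi_T(B)/11\ge p_{n^0}(B)/44$.

It remains to bound the gap. Since $\mu'\ge\mu$, we have $\mathcal E'\ge\mathcal E$. If $j(x,z)>0$, then $q_0(z,x)\ge q_*\ge10/T$, and hence

$$j(x,z)\le10\mu'(z)\le T\mu'(z)q_0(z,x).$$

Together with $j(x,z)\le T\mu(x)q_0(x,z)$, this shows that $j(x,z)\le Tc'(x,z)$.

Let $\mu(f)=0$. Using $f(z)^2\le2f(x)^2+2(f(z)-f(x))^2$ and (2.6), we obtain

$$\begin{aligned}\mu'(f^2)&\le\mu(f^2)+\tfrac15\big(\mu(f^2)+T\mathcal E(f)\big)+\tfrac15T\mathcal E'(f)\\&\le\Big(\frac6{5\gamma(U)}+\frac2{5\lambda}\Big)\mathcal E'(f)\le\frac1\lambda\mathcal E'(f).\end{aligned}$$

Thus $\min_a\mu'((f-a)^2)\le\mathcal E'(f)/\lambda$ for every $f$, which says that $\gamma(V)\ge\lambda$. $\square$

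**Proof of the Main Theorem.** Write $\theta_k=e^{-\lambda n(t_k)}$ and $t_0=0$. Since $t_k\le9(t_k-t_{k-1})$,

$$\sum_k\theta_k\le\frac\varepsilon{30}\sum_k\lambda t_ke^{-\lambda t_k}\le\frac{9\varepsilon}{30}\int_0^\infty\lambda e^{-\lambda t}\,dt=\frac{3\varepsilon}{10}. \tag{2.8}$$

By Lemmas 1.2 and 2.2, both rules stop almost surely.

(a) If the successful hold visits $G(U)$, Rule M returns a point of $G(U)$. Validity therefore follows from (2.1) and (2.8). A trial of size $t$ evaluates at most $4t+2$ states. For the cost, apply Lemma 2.2 with $s=1$, noting that $m(1)=n^+$. Then apply it with $s=n^0$, noting that $\rho(m)\le m+1$.

(c) Suppose $\gamma(U)\ge\lambda$. Let $a_k$ be the law of the end of the cooling path in trial $k$, restricted to the event of success. Split it as $a_k'+a_k''$, according as $\ell(\omega)\le\theta_k$ or not. By (2.2), $a'_k$ has mass at most $2\theta_k$. By Proposition 1.1, $a''_k\le\mu/\theta_k$. The operator $P^{2n(t_k)}$ contracts centered functions in $L^2(\mu)$ by the factor $\theta_k^2$. Therefore

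$$\|a_kP^{2n(t_k)}-a_k(\mathbf X)\mu\|_{TV}\le3\theta_k .$$

Multiply by the probability that trial $k$ is performed, and sum over $k$. By (2.8), the total error is at most $\varepsilon$.

The trials cost at most $C(t_U+\rho(n^+))$, and $\rho\le2r$ by Markov's inequality. If the successful trial has size $t$, the final run has at most $2t+2n^+$ steps. After $2t+b_U$ steps its law is at most $2\mu$, whatever the starting state. It thus evaluates at most $2t+b_U+2r(2n^+)$ new states on average. Lemma 2.2 bounds the mean of $t$, and stationarity gives $r(n)\le\lceil n/n^0\rceil r(n^0)$ for $n\ge1$. This proves (c).

For the lower bounds, suppose that $V=U$ outside $B$. Runs of an algorithm on $U$ and on $V$ that use the same random numbers agree until a point of $B$ is asked about or returned. Hence

$$\mathbf P_U(J\cap B\ne\emptyset)=\mathbf P_V(J\cap B\ne\emptyset)\ge\mathbf P_V(\text{the returned state lies in }B). \tag{2.9}$$

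We apply this to random sets $B$. Comparing random sets through their intersections with an independent percolation is an idea used by Peres (1996).

(d) Inequality (1.5) follows from (2.9) and Proposition 2.4(ii). Now let $B$ contain each state independently with probability $s=1/(n^0+1)$. Since $|I_{n^0}|\le1/s$, we have $1-(1-s)^{|I_{n^0}|}\ge s|I_{n^0}|/2$. Averaging (1.5) over $B$ gives

$$sE_U|J|\ge s\,r(n^0)/88-\varepsilon .$$

As $1/s\le2/\lambda$, the bound on the cost follows.

(b) Write $n=n^-$ and $\rho=\rho(n)$. Call $B$ *large* if $p_n(B)\ge1/20$. By (2.9) and Proposition 2.4(i),

$$\mathbf P_U(J\cap B=\emptyset)\le\varepsilon\qquad\text{for every large }B. \tag{2.10}$$

Put $M=\rho/(8(n+2)\sigma)$, and let $S$ be any set with $|S|\le M$. Since $\mu\le2\mu q_0$, we have $E|I_n\cap S|\le(n+2)\sigma|S|\le\rho/8$. As $\mathbf P(|I_n|\ge\rho)\ge1/2$, Markov's inequality gives

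$$\mathbf P(|I_n\setminus S|\ge\rho/2)\ge1/4 .$$

Let $B$ contain each state independently with probability $1/\rho$, independently of the algorithm. Then $E\,p_n(B\setminus S)\ge(1-e^{-1/2})/4>0.098$. Since $p_n\le1$, it follows that

$$\mathbf P(B\setminus S\text{ is large})\ge1/20. \tag{2.11}$$

With $S=\emptyset$, (2.10) and (2.11) give

$$E_U|J|/\rho\ge\mathbf P_U(J\cap B\ne\emptyset)\ge(1-\varepsilon)/20\ge1/40 .$$

Finally, let $\rho\ge2$ and put $h=2E_U|J|$. If $h>M$, then (1.4) holds. Otherwise, condition on $J=S$ with $|S|\le h$. Such values of $J$ have total probability at least $1/2$. The sets $B\cap S$ and $B\setminus S$ are independent, and $(1-1/\rho)^\rho\ge1/4$. So (2.10) and (2.11) give

$$\varepsilon\ge\mathbf P_U(B\text{ is large},\ J\cap B=\emptyset)\ge\tfrac1{40}\,4^{-h/\rho}.$$

This again yields (1.4). $\square$

We turn to the random energies of Gong et al. (2001). For each $x$, let $U_1(x),U_2(x),\dots$ be i.i.d. with mean $U(x)$ and variance at most a known $D>0$. The dependence between different states is arbitrary. Put $\eta=\min\{\delta/2,1/(4\beta)\}$. Following Nemirovsky and Yudin (1983), let $\hat U(x)$ be a median of the means of $\lceil8\log(N/\varepsilon)\rceil$ disjoint blocks of $\lceil4D/\eta^2\rceil$ observations. It is computed only at the states that are evaluated.

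**Corollary 2.5.** *Suppose $\lambda_{G(U)}(U)\ge\lambda$. Run Rule M on $\hat U$, with $\lambda/2$ in place of $\lambda$. The returned state $X$ satisfies*

$$\mathbf P\{U(X)>\min U+2\delta\}\le2\varepsilon .$$

*For all samples outside an event of probability at most $\varepsilon$, the conditional expected number of evaluated states is at most*

$$C\Big(\frac{(1+\beta R)^2}{\gamma_*}+\min\Big\{r(n^0)\log\frac{30}{\varepsilon\lambda},\ \frac1\lambda\log\frac{30}\varepsilon\Big\}\Big),$$

*where $R$, $\gamma_*$ and $r$ refer to the true energy $U$.*

**Proof.** By Chebyshev's inequality, a block mean errs by more than $\eta$ with probability at most $1/4$. Hoeffding's inequality and a union bound then give $\|\hat U-U\|_\infty\le\eta$ with probability at least $1-\varepsilon$. Fix such a sample.

At every $b\le\beta$, Rayleigh quotients change by a factor of at most $e^{2\beta\eta}<2$. In particular, $\lambda_{G(U)}(\hat U)\ge\lambda/2$. By (2.1) and (2.8), the successful hold visits $G(U)$ with probability at least $1-\varepsilon$. In that case $U(X)\le\min U+\delta+2\eta$.

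For the cost, apply part (a) to $\hat U$. Lemma 1.2 gives $t_{\hat U}\le C(1+\beta R)^2/\gamma_*$. All the weights in (2.5) change by a factor less than $2$. Since $r(n)=\sum_zp_n(\{z\})$, it follows from (2.4) that $r(n)$ changes by a factor of at most $4e$. The inequalities $\rho\le2r$ and $r(n)\le\lceil n/n^0\rceil r(n^0)$ complete the proof. $\square$

On the hypercube, the term $\lambda^{-1}\log(1/\varepsilon)$ in (a) is attained on each landscape with bounded increments and a sufficiently large gap.

**Corollary 2.6.** *Let $\mathbf X=\{0,1\}^d$, let $\mu_0$ be uniform, and let $q_0$ flip a uniformly chosen coordinate with probability $1/2$. For every $L\ge0$ there is $a>0$ with the following property. Suppose that $\lambda,\varepsilon\le a$ and $\lambda^{-1}\log(1/\varepsilon)\le e^{ad}$. Let $U$ satisfy $\gamma(U)\ge120\lambda$, and $\beta|U(x)-U(y)|\le L$ for all neighbours $x,y$. Then every valid minimizer has cost at least $a\lambda^{-1}\log(1/\varepsilon)$ on $U$.*

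**Proof.** Put $\kappa=e^{-L}/16$. Let $(X_j)$ be the stationary chain, and let $\Delta_j$ be the Hamming distance from $X_0$ to $X_j$. While $\Delta_j\le2\kappa d$, the distance increases with probability at least $4\kappa$ and decreases with probability at most $\kappa$. Hence

$$E\,2^{-\Delta_{j+1}}\le(1-\kappa)E\,2^{-\Delta_j}+2^{1-2\kappa d}.$$

It follows that $\mathbf P(X_j=X_0)\le(1-\kappa)^j+2^{1-2\kappa d}/\kappa$.

Let $n=n^-$. For small $a$ we have $n+1\le2^{2\kappa d}$. The expected number of pairs $(i,j)\in\{0,\dots,n\}^2$ with $X_i=X_j$ is then at most $6(n+1)/\kappa$. By Markov's inequality and Cauchy–Schwarz, the chain visits at least $\kappa(n+1)/18$ states with probability at least $2/3$. Thus $\rho(n)\ge\kappa/(2160\lambda)$, which is at least $2$ for small $a$.

Under $\mu$, each coordinate takes either value with conditional probability at most $1/(1+e^{-L})$, given the others. Hence $\sigma\le e^L\max\mu\le e^L(1+e^{-L})^{-d}$. For small $a$, both entries of the minimum in (1.4) are therefore at least $\log(1/\varepsilon)$ times a positive constant depending only on $L$. $\square$

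## 3. Unsolved problems

The upper and lower bounds do not coincide on every landscape. In (a) and (b) the median $\rho$ is evaluated at times that differ by a logarithmic factor. A median need not be subadditive, so the two values may differ by more than that factor. In (c) and (d) a logarithmic factor remains. We do not know the exact dependence on $\varepsilon$ in general. For random energies, we also do not know how many observations each evaluated state really needs.

The term $t_U$ is the time needed to make cooling nearly reversible, and it can exceed the time that the chain needs to mix. Can one rule, valid on the whole class, replace $t_U$ by the mixing time?

Finally, our lower bounds assume an eigenvalue bound at one temperature. The energies built in Proposition 2.4 may violate a bound assumed at all temperatures, or a Lipschitz condition. It would be useful to know on which landscapes such additional knowledge permits an earlier stop.
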